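\documentclass{article}
\usepackage[a4paper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Weighted Envy-Free House Allocation:\\ A Faster Algorithm and a Complexity Dichotomy with Subsidies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In weighted house allocation, each of $n$ agents with possibly different entitlements must receive one of $m$ houses.
Dai, Chen, Wu, Xu and Zhang (2024) showed that the existence of a weighted envy-free allocation can be decided in $O(n^3m^2)$ time, and asked whether the problem stays polynomial when subsidies are allowed.
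We reduce the running time to $O(nm(K+\sqrt{n\log n}+\log m))$, where $K\le n$ is the number of distinct weights.
For $m=O(n)$ this improves $O(n^5)$ to $O(n^3)$, and to $O(n^{2.5}\sqrt{\log n})$ if $K\le\sqrt n$.
We then settle the question on subsidies.
For any two fixed distinct weights and any three fixed distinct utility values, it is NP-complete to decide whether some allocation can be made weighted envy-free by subsidies, even when $m=n$.
With only two utility values, we characterize existence and give an $O(n^2m)$ time algorithm for arbitrary weights.
Finally, for any constant number of distinct utility functions, we find in polynomial time a weighted envy-free outcome of minimum total subsidy whenever one exists.
\end{abstract}

\section{Introduction}

Dormitory rooms, offices and public housing units are usually handed out one per applicant.
The house allocation problem~\cite{HZ79} models this situation: there are $n$ agents and $m\ge n$ houses, and every agent must get a house of her own.
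A standard fairness requirement is envy-freeness, under which nobody prefers the house of another agent.
It cannot always be met, but Gan et al.~\cite{GSV19} showed how to test in polynomial time whether it can.
If a third party may pay the agents, envy can always be removed~\cite{HS19}, although minimizing the total payment is NP-hard~\cite{CLSTZ24}.

Applicants often have unequal claims, for instance because their families differ in size.
Weighted envy-freeness (see, e.g.,~\cite{CISZ21}) accounts for this by comparing utility per unit of entitlement.
Dai et al.~\cite{DCWXZ24} brought this notion to house allocation.
Their main algorithmic theorem states that a weighted envy-free (WEF) allocation can be found, or shown not to exist, in $O(n^3m^2)$ time.
We know of no better bound.
They also discovered that, with unequal weights, there may be no \emph{weighted envy-freeable} (WEFable) allocation, that is, no allocation whose weighted envy can be removed by subsidies.
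They solved three special cases of the corresponding existence problem: identical utilities, two types of agents, and bi-valued utilities with $m=n$ and polynomially many maximum matchings.
The general case was their primary open question.

In this paper we give a substantially faster algorithm for the problem without subsidies, and we determine the complexity of the problem with subsidies.

\subsection{Our Results}

Let $K$ denote the number of distinct weights in the instance.

\smallskip\noindent
\textbf{Result 1} (Theorem~\ref{thm:main})\textbf{.}
For arbitrary positive weights and non-negative utilities, we compute a WEF allocation, or report that there is none, in
\[
O\bigl(nm\,(K+\sqrt{n\log n}+\log m)\bigr)
\]
time. The output is the best WEF allocation for all agents simultaneously.
\smallskip

The bound is always $O(n^2m+nm\log m)$.
For $m=O(n)$ and $K\le\sqrt n$ it is $O(n^{2.5}\sqrt{\log n})$.
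This is within a factor $\sqrt{\log n}$ of the Hopcroft--Karp bound~\cite{HK73} for perfect matching in dense bipartite graphs, which is a special case of the problem.
Like the algorithms of~\cite{GSV19,DCWXZ24}, ours makes progress through minimal Hall violators.
It differs in that it represents all excluded assignments by one number per agent, and repairs a single matching throughout the execution.
To bound the cost of the repairs we adapt an idea of Bernstein et al.~\cite{BHR19} from online matching.

\smallskip\noindent
\textbf{Result 2} (Theorem~\ref{thm:hard})\textbf{.}
Fix any two distinct weights and any three distinct utility values.
Deciding whether a WEFable allocation exists is NP-complete on instances that use only these numbers and have $m=n$.
\smallskip

Thus the question of~\cite{DCWXZ24} has a negative answer unless $\mathrm{P}=\mathrm{NP}$.
The two weights may be arbitrarily close.
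By contrast, with equal weights and $m=n$, even the minimum total subsidy can be computed in polynomial time~\cite{CLSTZ24}.

\smallskip\noindent
\textbf{Result 3} (Theorems~\ref{thm:bivalued} and~\ref{thm:types})\textbf{.}
Let the weights and $m\ge n$ be arbitrary.
If all utilities lie in a common set of two values, then a WEFable allocation exists if and only if $K$ explicit inequalities hold, and one can then be found in $O(n^2m)$ time.
If the number of distinct utility functions is constant, then we can decide existence and minimize the total subsidy in polynomial time.
\smallskip

Result 3 covers all three special cases solved in~\cite{DCWXZ24}, and it removes both restrictions from the bi-valued case.
Together with Result 2, it classifies the problem for every set of permitted weights and every set of permitted utility values (Corollary~\ref{cor:dichotomy}).

\subsection{Other Related Works}

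For equal weights, Choo et al.~\cite{CLSTZ24} minimize the total subsidy in polynomial time when $m-n$ is constant or the utilities are identical.
Dai, Li, Wu and Zhang~\cite{DLWZ26} show that this minimization is NP-hard for binary utilities.
They solve it for two agent types with general utilities, and give a fixed-parameter algorithm in the number of types for binary utilities.
Theorem~\ref{thm:types} extends their two-type result to any constant number of types and to arbitrary weights.
Teh et al.~\cite{TCCYW26} study subsidies when houses arrive online.
Klein Elmalem et al.~\cite{KE25} bound the subsidies needed for weighted envy-freeness when agents may receive arbitrary bundles.
Liu and Xiao~\cite{LX25} prove NP-hardness, also with two weights and three values, for a different house allocation problem.
Their problem has no money, and each ordered pair of agents must satisfy either the weighted or the unweighted no-envy condition.

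Maintaining a maximum bipartite matching while the vertices of one side arrive was studied by Bosek et al.~\cite{BLSZ14} and Bernstein et al.~\cite{BHR19}.
Their time per edge is about the square root of the number of arrivals.
In our algorithm each agent can re-enter up to $m$ times, so we give a self-contained analysis in which the time per edge depends only on $n$.

\subsection{Organization of the Paper}

Section~\ref{sec:prelim} fixes the notation.
Section~\ref{sec:wef} contains the faster algorithm, Section~\ref{sec:subsidy} the hardness result, and Section~\ref{sec:tractable} the two tractable cases.
Section~\ref{sec:conclusion} lists some remaining questions.

\section{Preliminaries}\label{sec:prelim}

An instance consists of a set $N$ of $n$ agents and a set $H$ of $m\ge n$ houses.
Agent $i$ has a weight $w_i>0$ and a utility $v_i(h)\ge0$ for each $h\in H$.
An \emph{allocation} $\mathbf A=(A_i)_{i\in N}$ gives the agents pairwise distinct houses.
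An \emph{outcome} $(\mathbf A,\mathbf P)$ also gives each agent $i$ a subsidy $p_i\ge0$.

\begin{definition}[WEF and WEFable~\cite{DCWXZ24}]
An outcome $(\mathbf A,\mathbf P)$ is WEF if
\[
\frac{v_i(A_i)+p_i}{w_i}\ \ge\ \frac{v_i(A_j)+p_j}{w_j}\qquad\text{for all } i,j\in N.
\]
An allocation $\mathbf A$ is WEF if $(\mathbf A,\mathbf 0)$ is WEF. It is WEFable if $(\mathbf A,\mathbf P)$ is WEF for some $\mathbf P$.
\end{definition}

We call $(v_i(A_i)+p_i)/w_i$ the \emph{level} of agent $i$ in the outcome.
For an allocation $\mathbf B$ without subsidies, we denote the levels by $u_i^{\mathbf B}=v_i(B_i)/w_i$.

All input numbers are rational.
Running times count arithmetic operations and comparisons, and all numbers that we compute have polynomial length.
We use standard facts on bipartite matching, for which we refer to~\cite{Sch03}.
In particular, in a bipartite graph between $N$ and $H$, the Hungarian method finds a maximum-weight matching, or a minimum-cost matching covering $N$, in $O(n^2m)$ time.

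\section{Faster Computation of Weighted Envy-Free Allocations}\label{sec:wef}

This section proves Result 1. No subsidies are used.

\paragraph{General Idea.}
For every agent $i$ we maintain an upper bound $u_i$ on her level in any WEF allocation.
We try to give every agent a house that attains her bound and that nobody would envy.
When the attempt fails, it reveals a set of agents none of whom can attain her bound, and we lower all their bounds.
Agents whose bound drops to zero are set aside and served greedily at the end.

\paragraph{The Algorithm.}
Let $u\in\mathbb R_{\ge0}^N$. A house $h$ is \emph{open for weight $w$} if
\[
v_i(h)\le w\,u_i\qquad\text{for all }i\in N.
\]
A house that is open for $w$ is open for every larger weight, and lowering $u$ never makes a house open.
An allocation $\mathbf B$ is WEF exactly when each $B_j$ is open for $w_j$ under the vector $u^{\mathbf B}$.

Agent $j$ is \emph{active} if $u_j>0$. For an active agent $j$ let
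\[
\Gamma(j)=\{h\in H:\ h\text{ is open for }w_j\text{ and }v_j(h)=w_ju_j\},
\]
and for an inactive agent let $\Gamma(j)=\emptyset$.
Write $\Gamma(Z)=\bigcup_{j\in Z}\Gamma(j)$, and let $G_u$ be the bipartite graph that joins each $j$ to $\Gamma(j)$.
To \emph{lower} an active agent $i$ means to replace $u_i$ by the largest element of $\{v_i(h)/w_i:h\in H\}\cup\{0\}$ that is strictly smaller than $u_i$.
Each agent can be lowered at most $m$ times.
The procedure is given as Algorithm~\ref{alg:main}.

\begin{algorithm}[htb]
\caption{Computing a WEF Allocation by Lowering Levels}\label{alg:main}
\KwIn{Agents $N$, houses $H$, weights and utilities}
\KwOut{A WEF allocation, or ``None''}
$u_i\gets\max_{h\in H}v_i(h)/w_i$ for all $i\in N$, and $M\gets\emptyset$\;
\While{some active agent $j$ is unmatched in $M$}{
  \eIf{$G_u$ has an $M$-augmenting path from $j$}{
    augment $M$ along such a path\;
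  }{
    let $Z$ consist of $j$ and all agents reachable from $j$ by $M$-alternating paths\;\label{line:Z}
    lower every agent of $Z$\;
    remove from $M$ every pair $(i,h)$ such that $h$ is no longer open for $w_i$\;
  }
}
\For{each inactive agent $j$, in non-decreasing order of weight}{
  \eIf{some unmatched house $h$ is open for $w_j$}{add $(j,h)$ to $M$\;}{\Return ``None''\;}
}
\Return the allocation given by $M$\;
\end{algorithm}

\subsection{Correctness}

The first lemma corresponds to~\cite[Lemma 3.3]{DCWXZ24}.
It requires $u_j>0$, which is why inactive agents are treated separately.

\begin{lemma}\label{lem:weights}
If $h\in\Gamma(j)$, then $h$ is not open for any weight smaller than $w_j$.
Consequently, $\Gamma(i)\cap\Gamma(j)\ne\emptyset$ implies $w_i=w_j$.
\end{lemma}
\begin{proof}
Agent $j$ is active, so $v_j(h)=w_ju_j>w\,u_j$ for every $w<w_j$.
\end{proof}

\begin{lemma}\label{lem:Z}
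At the start of every iteration of the while-loop, and at its exit, $M$ is a matching of $G_u$.
When a set $Z$ is formed, all its agents have weight $w_j$, we have $|\Gamma(Z)|=|Z|-1$, and $|\Gamma(Y)|\ge|Y|$ for every $Y\subsetneq Z$.
After $Z$ is lowered, no house of the former set $\Gamma(Z)$ is open for $w_j$.
\end{lemma}
\begin{proof}
Suppose that $M$ is a matching of $G_u$ when $Z$ is formed.
The weights in $Z$ agree by Lemma~\ref{lem:weights}.
There is no augmenting path from $j$, so $M$ matches $\Gamma(Z)$ bijectively to $Z\setminus\{j\}$.
For any $i\in Z$, exchanging edges along an alternating path from $j$ to $i$ gives a matching that covers $Z\setminus\{i\}$.
This proves the claim on proper subsets.

If $i\in Z$ and $h\in\Gamma(i)$, then $v_i(h)>w_ju_i$ after the lowering, so $h$ is no longer open for $w_j$.
Hence all agents of $Z$ become unmatched.
The other agents keep their bounds, so the pairs left in $M$ are edges of the new graph.
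The first claim follows by induction.
\end{proof}

Next we show that lowering is safe.
The argument is the Hall violator argument of~\cite{GSV19,DCWXZ24}, stated for levels.

\begin{lemma}\label{lem:upper}
For every WEF allocation $\mathbf B$, we have $u\ge u^{\mathbf B}$ throughout the algorithm.
\end{lemma}
\begin{proof}
The inequality holds initially.
Assume that it holds when $Z$ is formed, and let $X=\{i\in Z:u_i^{\mathbf B}=u_i\}$.
By the definition of lowering, it suffices to show that $X=\emptyset$.

Suppose that $X\ne\emptyset$.
For $i\in X$, the house $B_i$ is open for $w_i$ under $u^{\mathbf B}$, and hence under $u$. So $B_i\in\Gamma(i)$.
By Lemma~\ref{lem:Z}, the sets $\{B_i:i\in X\}$ and $\Gamma(Z\setminus X)$ have total size at least $|Z|$, and both lie in a set of size $|Z|-1$.
Thus $B_i\in\Gamma(l)$ for some $i\in X$ and $l\in Z\setminus X$.
Since $w_i=w_l$, we get $v_l(B_i)/w_i=u_l>u_l^{\mathbf B}$.
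So $l$ envies $i$ in $\mathbf B$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:correct}
If Algorithm~\ref{alg:main} returns an allocation $\mathbf A$, then $\mathbf A$ is WEF and $u^{\mathbf A}=u$.
If it returns ``None'', then there is no WEF allocation.
\end{lemma}
\begin{proof}
In a returned allocation every $A_j$ is open for $w_j$.
An active agent has $v_j(A_j)=w_ju_j$ by the definition of $\Gamma(j)$.
An inactive agent has $0\le v_j(A_j)\le w_ju_j=0$.
Hence $u^{\mathbf A}=u$, and $\mathbf A$ is WEF.

Suppose that the algorithm stops at an inactive agent $j$.
Then every house that is open for $w_j$ has a holder.
This holder has weight at most $w_j$, by Lemma~\ref{lem:weights} if she is active, and by the order of the for-loop otherwise.
Since $j$ holds nothing, there are fewer houses open for $w_j$ than agents of weight at most $w_j$.
By Lemma~\ref{lem:upper}, a WEF allocation would give each of these agents a house that is open for her weight under $u$, and hence open for $w_j$.
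So no such allocation exists.
\end{proof}

\subsection{Finding the Augmenting Paths}

By Lemma~\ref{lem:weights}, agents of different weights have disjoint neighbourhoods, so we can treat each weight separately.
Fix a weight $w$ that is shared by $r$ agents.
Until the end of Lemma~\ref{lem:class}, we consider only these agents.
A house is \emph{deleted} if it is not open for $w$.
It is \emph{free} if it is neither deleted nor held by one of these agents.
We store each $\Gamma(i)$ as a doubly linked list.

The graph and the matching change through three kinds of events:
\begin{itemize}
\item a house is deleted for good, and its holder, if any, becomes unmatched;
\item an unmatched agent receives a new list of undeleted houses;
\item the matching is augmented.
\end{itemize}
When a set $Z$ is lowered, we process the deletions first and then install the new lists.
A house appears in at most one of the successive lists of an agent, so all lists together have length at most $rm$.
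At most $rm$ searches for an augmenting path fail, since each failure lowers an agent.
A held house stays held until it is deleted, so there are at most $m$ augmentations.

As in~\cite{BHR19}, we treat short and long augmenting paths differently.
For short paths we use distance labels in the style of Ahuja and Orlin~\cite{AO91}. Set
\[
L=1+\bigl\lceil\sqrt{r\ln(2r)}\,\bigr\rceil,\qquad
\varepsilon=\frac{\ln(2r)}{L-1}\le\sqrt{\frac{\ln(2r)}{r}}<1 .
\]
Each undeleted house has a label $d(h)\in\{0,\dots,L\}$, which is initially $0$ and never decreases.
We maintain the invariant
\begin{equation}\label{eq:labels}
d(h)=0\ \text{ if $h$ is free},\qquad d(h)\le d(h')+1\ \text{ if $i$ holds $h$ and }h'\in\Gamma(i).
\end{equation}
The first two kinds of events preserve~\eqref{eq:labels}.
So does any augmentation in which each agent on the path receives a house of minimum label in her list.

Draw an arc from each held house to every house in the list of its holder.
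Let $\delta(h)\in\{0,1,\dots,\infty\}$ be the distance from $h$ to the free houses in this digraph.
Invariant~\eqref{eq:labels} implies $d\le\delta$.
The search from an unmatched agent $j$ proceeds as follows.

\begin{enumerate}
\item If $\Gamma(j)$ has no house of label less than $L$, go to Step 3.
Otherwise start a \emph{walk} at a house $h\in\Gamma(j)$ of minimum label.
\item If $h$ is free, augment along the walk and stop.
Otherwise let $h'$ be a house of minimum label in the list of the holder of $h$.
If $d(h')<d(h)$, extend the walk to $h'$ and repeat Step 2 with $h'$ in place of $h$.
If not, increase $d(h)$ by one, discard the walk, and return to Step 1.
\item Run a breadth-first search from $j$ along alternating paths, stopping at the first free house.
If there is none, report failure and return the set $Z$ of agents reached.
Otherwise compute $\delta(h)$ and set $d(h)\gets\min\{L,\delta(h)\}$ for all held houses $h$.
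Then augment along a path from $j$ on which each agent receives a house of minimum $\delta$ in her list.
We call this augmentation \emph{long}.
\end{enumerate}

Labels strictly decrease along a walk, so a walk visits at most $L$ houses, all distinct.
When Step 2 increases $d(h)$, this label is less than $L$ and is minimum in the list of the holder.
So the increase preserves~\eqref{eq:labels}.
The labels assigned in Step 3 satisfy~\eqref{eq:labels}, and they are at least the old ones because $d\le\delta$.
Along the path in Step 3, $\delta$ starts at a finite value and drops by one at each step, so the path is simple and ends at a free house.
In both kinds of augmentation, each agent on the path receives a house of minimum label.
Therefore the search is correct and maintains~\eqref{eq:labels}.

The key point is that long augmentations are rare.
Bernstein et al.~\cite[Lemma 6]{BHR19} prove a bound of this type for online matching, using balanced fractional assignments.
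The potential below is a variant of their argument that allows houses to be deleted.

\begin{lemma}\label{lem:long}
There are at most $\varepsilon m$ long augmentations.
\end{lemma}
\begin{proof}
For a set $S$ of undeleted houses, say that an agent $i$ is \emph{inside} $S$ if she is matched and $\Gamma(i)\subseteq S$. Define
\[
f(S)=\#\{\text{agents inside }S\}-(1-\varepsilon)|S|,\qquad
\Phi=\max_S f(S)+\varepsilon\cdot\#\{\text{deleted houses}\}.
\]
The agents inside $S$ hold distinct houses of $S$, so $f(S)\le\varepsilon|S|$.
Also $f(\emptyset)=0$. Hence $0\le\Phi\le\varepsilon m$.

No event decreases $\Phi$.
A new list for an unmatched agent does not affect $f$, and an augmentation only enlarges the set of matched agents.
Consider the deletion of a house $h$, and let $S$ maximize $f$ beforehand.
If $h\notin S$, then no agent inside $S$ holds $h$, and $f(S)$ does not decrease.
If $h\in S$, then all agents inside $S$, except possibly the holder of $h$, are afterwards inside $S\setminus\{h\}$.
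So the maximum of $f$ drops by at most $1-(1-\varepsilon)=\varepsilon$, while the second term of $\Phi$ grows by $\varepsilon$.

It remains to show that a long augmentation from $j$ increases $\Phi$ by at least $1$.
Since $j$ becomes matched, it suffices to show that, just before the augmentation, some maximizer of $f$ contains $\Gamma(j)$.

Let $S_1=\Gamma(j)$, and let $S_{t+1}$ be the union of $S_t$ and the lists of the holders of the houses in $S_t$.
All labels in $S_1$ equal $L$. By~\eqref{eq:labels}, all labels in $S_t$ are at least $L-t+1$.
Thus every house of $S_L$ is held, and $|S_L|\le r$.
Take a maximizer $S$ and put $T_t=S_t\setminus S$.
If $T_1=\emptyset$, we are done.
Otherwise some $t\le L-1$ satisfies $|T_t|\ge(1-\varepsilon)|T_{t+1}|$, because else
\[
1\le|T_1|<(1-\varepsilon)^{L-1}|T_L|\le e^{-\ln(2r)}\,r=\tfrac12 .
\]
The $|T_t|$ holders of the houses in $T_t$ are inside $S\cup S_{t+1}$ but not inside $S$. Therefore
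\[
f(S\cup S_{t+1})\ge f(S)+|T_t|-(1-\varepsilon)|T_{t+1}|\ge f(S).
\]
So $S\cup S_{t+1}$ is a maximizer, and it contains $\Gamma(j)$.
\end{proof}

\begin{lemma}\label{lem:class}
All searches and list updates for weight $w$ take $O(rm\sqrt{r\log(2r)})$ time in total.
\end{lemma}
\begin{proof}
Creating the lists and removing deleted houses from them takes $O(rm)$ time.

To find a house of minimum label, each list keeps a counter $\ell$, initially $0$, and a pointer.
No entry has label less than $\ell$, and all entries before the pointer have label greater than $\ell$.
A query on a non-empty list advances the pointer until it is at an entry of label $\ell$.
Whenever it passes the end, $\ell$ is incremented and the pointer returns to the front.
This is correct because labels never decrease.
Each list is traversed at most $L+1$ times, so the cost is $O(rmL)$ in total plus $O(1)$ per query.

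Every walk ends with a label increase or an augmentation.
So there are at most $mL+m$ walks, each with $O(L)$ queries.
Each search that reaches Step 3 makes at most one more query.
Hence Steps 1 and 2 cost $O(rmL+mL^2)=O(rmL)$.

A failed breadth-first search costs $O(1+\sum_{i\in Z}|\Gamma(i)|)$.
By Lemma~\ref{lem:Z}, all the list entries that it scans are then deleted.
So failed breadth-first searches cost $O(rm)$ in total.

A successful Step 3 costs $O(r^2)$.
Indeed, at most $r$ houses are held, so a scan of a list ends or meets a free house within $r+1$ entries.
This bounds the breadth-first search and the construction of the path.
The same scans identify the held houses with $\delta=1$, and all arcs leaving the other held houses.
A backward search in this digraph on at most $r$ vertices then yields $\delta$.
By Lemma~\ref{lem:long}, these steps cost $O(\varepsilon mr^2)=O(rm\sqrt{r\log(2r)})$ in total.
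\end{proof}

We can now prove the main theorem of this section.

\begin{theorem}\label{thm:main}
On any instance with $K$ distinct weights, Algorithm~\ref{alg:main} can be implemented in
$O(nm(K+\sqrt{n\log n}+\log m))$ time.
It decides whether a WEF allocation exists.
If one exists, it returns a WEF allocation $\mathbf A$ such that $v_i(A_i)\ge v_i(B_i)$ for every agent $i$ and every WEF allocation $\mathbf B$.
\end{theorem}
\begin{proof}
Correctness and optimality follow from Lemmas~\ref{lem:upper} and~\ref{lem:correct}.

For the running time, sort the agents by weight, and sort the houses by decreasing utility for each agent.
This takes $O(nm\log m)$ time.
For each agent $i$ and each of the $K$ weights $w$, keep a pointer into the sorted order of $i$ that has passed exactly the houses with $v_i(h)>w\,u_i$.
A house stops being open for $w$ when it is first passed by a pointer belonging to $w$.
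At that moment we record this in a $K\times m$ table and delete the house for weight $w$.
When an agent is lowered, we update her $K$ pointers.
There are at most $nm$ lowerings, and each of the $nK$ pointers advances at most $m$ times, so this costs $O(nmK)$.

The new list of a lowered agent is obtained from the next block of equal utilities in her sorted order, by consulting the table.
This costs $O(nm)$ overall.
The unmatched active agents are kept in a queue.
Summing Lemma~\ref{lem:class} over all weights gives $O(nm\sqrt{n\log(2n)})$.
The final for-loop takes $O(nm)$ time.
\end{proof}

\section{Hardness of Weighted Envy-Freeness with Subsidy}\label{sec:subsidy}

We now allow subsidies and prove Result 2.

\subsection{Characterizing WEFable Allocations by Levels}

Dai et al.~\cite[Lemma 4.1 and Corollary 4.2]{DCWXZ24}, extending~\cite{HS19}, characterize WEFable allocations by the absence of positive cycles in an envy graph.
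They deduce that a given allocation can be tested in $O(n^3)$ time.
We use the dual form of their characterization.

\begin{definition}[Admissible Pair]
Given $u\in\mathbb R^N$, a pair $(j,h)\in N\times H$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
w_j\,(u_j-u_i)\le v_j(h)-v_i(h)\qquad\text{for all }i\in N.
\end{equation}
The vector $u$ \emph{supports} an allocation $\mathbf A$ if all pairs $(j,A_j)$ are admissible.
\end{definition}

\begin{lemma}\label{lem:support}
An outcome $(\mathbf A,\mathbf P)$ is WEF if and only if its vector of levels supports $\mathbf A$.
An allocation is WEFable if and only if some vector supports it.
In a supporting vector, agents with the same utility function have equal entries.
\end{lemma}
\begin{proof}
If $u$ is the vector of levels, then $p_j=w_ju_j-v_j(A_j)$.
Agent $i$ does not envy $j$ exactly when $v_i(A_j)+p_j\le w_ju_i$, which is~\eqref{eq:adm} for $h=A_j$.
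Adding a constant to all entries of $u$ does not affect~\eqref{eq:adm}.
So any supporting vector can be shifted until all numbers $w_ju_j-v_j(A_j)$ are non-negative, and these numbers then serve as subsidies.
Finally, if $v_i=v_j$, then the admissibility of $(j,A_j)$ and $(i,A_i)$ gives $u_j\le u_i$ and $u_i\le u_j$.
\end{proof}

\subsection{The Reduction}

Fix two distinct weights and three values $0\le a<b<c$, and put $\beta=c-b$.
Scaling all weights by a common factor does not affect weighted envy.
So in the analysis we take the weights to be $1$ and $\rho>1$.

We reduce from the NP-complete problem \textsc{Clique}~\cite{Karp72}, which asks whether a simple graph $(V,E)$ has $k$ pairwise adjacent vertices.
We may assume that $4\le k\le|V|$ and $|E|\ge\binom k2$, since the other instances are easy.

The houses are the edges in $E$, together with $|V|$ \emph{plain} houses.
The agents are listed in Table~\ref{tab:reduction}.
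There are $|V|+|E|$ agents, so $m=n$.
Since $k\ge4$, there is at least one checker.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c|c}
agents & number & weight & utility for edge $e$ & utility for a plain house\\ \hline
vertex agents $x\in V$ & $|V|$ & $1$ & $c$ if $x\in e$, else $b$ & $c$\\
guards & $k$ & $\rho$ & $b$ & $c$\\
checkers & $\binom k2-k$ & $1$ & $b$ & $b$\\
fillers & $|E|-\binom k2$ & $\rho$ & $b$ & $a$
\end{tabular}
\caption{The agents of the reduction.}\label{tab:reduction}
\end{table}

The two weights create two thresholds.
Measured from the level of the checkers, a filler at level $0$ can hold an edge once its endpoints have level $\beta/\rho$, whereas a checker needs them to have level $\beta$.
The guards ensure that at most $k$ vertices reach the higher threshold.

\begin{lemma}\label{lem:complete}
If the graph has a clique of size $k$, then the instance has a WEFable allocation.
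\end{lemma}
\begin{proof}
Let $S$ be such a clique.
Choose a cycle through all of $S$, orient it, and give each vertex agent in $S$ her outgoing edge.
Give the other $\binom k2-k$ edges within $S$ to the checkers, and all remaining edges to the fillers.
Give the plain houses to the guards and to the vertex agents outside $S$. Let
\[
u_i=\begin{cases}
\beta&\text{if }i\in S,\\
\beta/\rho&\text{if $i\in V\setminus S$ or $i$ is a guard},\\
0&\text{if $i$ is a checker or a filler}.
\end{cases}
\]
We verify~\eqref{eq:adm} for each agent $j$ and her house.

Suppose that $j$ holds an edge $e$ within $S$.
Then $w_j=1$ and $u_j=v_j(e)-b$, so~\eqref{eq:adm} reads $u_i\ge v_i(e)-b$.
This holds because only the endpoints of $e$ value it above $b$, and they have $u_i=\beta$.

Suppose that $j$ is a filler holding an edge $e$.
Then~\eqref{eq:adm} reads $\rho u_i\ge v_i(e)-b$.
This holds because $u\ge0$ and every vertex agent has $\rho u_i\ge\beta$.

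Suppose that $j$ holds a plain house $h$. Then $u_j=\beta/\rho$ and $v_j(h)=c$.
If $i$ is a vertex agent or a guard, the left side of~\eqref{eq:adm} is at most $0$ and the right side is $0$.
Otherwise the left side is $w_j\beta/\rho\le\beta$ and the right side is at least $\beta$.

Hence $u$ supports the allocation, and Lemma~\ref{lem:support} applies.
\end{proof}

\begin{lemma}\label{lem:sound}
If the instance has a WEFable allocation, then the graph has a clique of size $k$.
\end{lemma}
\begin{proof}
Let $u$ support $\mathbf A$.
By Lemma~\ref{lem:support} all checkers have the same entry, and we shift $u$ so that this entry is $0$.
Taking $i$ to be a checker in~\eqref{eq:adm} gives
\begin{equation}\label{eq:cap}
w_ju_j\le v_j(A_j)-b\qquad\text{for every agent }j.
\end{equation}
In particular, every guard $g$ has $u_g\le\beta/\rho<\beta$.
Taking $j$ to be a checker gives
\begin{equation}\label{eq:floor}
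u_i\ge v_i(A_j)-b\qquad\text{for every agent $i$ and every checker $j$}.
\end{equation}

If a checker held a plain house, then~\eqref{eq:floor} would give $u_g\ge\beta$ for a guard $g$.
So all checkers hold edges.
Every agent values every edge at least $b$, so~\eqref{eq:floor} gives $u\ge0$.
By~\eqref{eq:cap}, no filler then holds a house that she values at $a$.
Thus the checkers and fillers occupy $|E|-k$ edges, and only $k$ edges remain for the other agents.

Let $S=\{x\in V:u_x\ge\beta\}$ and $s=|S|$.
By~\eqref{eq:floor}, every edge held by a checker has both endpoints in $S$.
Now let $x\in S$. By~\eqref{eq:cap} we have $v_x(A_x)=c$.
By~\eqref{eq:adm}, every agent $i$ with $v_i(A_x)=c$ has $u_i\ge u_x\ge\beta$.
Guards have entries below $\beta$, so $A_x$ is not plain.
Hence $A_x$ is an edge, and both its endpoints are in $S$.

It follows that $s\le k$, and that $S$ spans at least $\binom k2-k+s$ edges.
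Therefore $\binom s2-s\ge\binom k2-k$, that is, $s(s-3)\ge k(k-3)>0$.
Together with $0\le s\le k$, this forces $s=k$.
Then $S$ spans $\binom k2$ edges, so it is a clique.
\end{proof}

\begin{theorem}\label{thm:hard}
Fix rationals $0<w<w'$ and $0\le a<b<c$.
Deciding whether a WEFable allocation exists is NP-complete on instances with $m=n$, all weights in $\{w,w'\}$, and all utilities in $\{a,b,c\}$.
\end{theorem}
\begin{proof}
The problem is in NP, even without the restrictions, because a given allocation can be tested in polynomial time~\cite[Corollary 4.2]{DCWXZ24}.
The construction takes polynomial time, and Lemmas~\ref{lem:complete} and~\ref{lem:sound}, with $\rho=w'/w$, show that it is a reduction from \textsc{Clique}.
\end{proof}

\section{Tractable Cases with Subsidy}\label{sec:tractable}

The reduction uses three utility values and an unbounded number of utility functions.
We show that the problem is polynomial if either feature is absent.
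Throughout this section, the weights and $m\ge n$ are arbitrary.

\subsection{Bi-valued Utility Functions}

Suppose that all utilities lie in $\{a,b\}$, where $a<b$.
Replacing each utility $v$ by $(v-a)/(b-a)$, and $u$ by $u/(b-a)$, preserves~\eqref{eq:adm}.
So we assume that the values are $0$ and $1$.
Agent $i$ \emph{likes} $h$ if $v_i(h)=1$.
Let $G$ be the bipartite graph that joins each agent to the houses she likes.
For $X\subseteq N$ or $X\subseteq H$, let the \emph{deficiency} $\operatorname{df}(X)$ be the minimum number of vertices of $X$ left uncovered by a matching of $G$.
For each weight $w$ occurring in the instance, define
\[
N_w=\{i\in N:w_i\le w\},\qquad H_w=\{h\in H:\text{every agent who likes $h$ is in }N_w\}.
\]
We will show that a WEFable allocation exists exactly when
\begin{equation}\label{eq:criterion}
\operatorname{df}(N_w)\le\operatorname{df}(H_w)\qquad\text{for every occurring weight }w.
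\end{equation}
Informally, each light agent who cannot get a house she likes needs a spare house that no heavier agent likes.

\begin{lemma}\label{lem:necessary}
If a WEFable allocation exists, then~\eqref{eq:criterion} holds.
\end{lemma}
\begin{proof}
Let $u$ support $\mathbf A$, and shift it so that $\min_iu_i=0$.
Applying~\eqref{eq:adm} to an agent $i$ with $u_i=0$ gives $w_ju_j\le v_j(A_j)$ for all $j$.
Fix $w$, and let
\[
Q=\{j\in N:u_j\ge1/w\},\qquad U=\{j\in N_w:v_j(A_j)=0\}.
\]
Each $j\in Q$ has $v_j(A_j)=1$ and $w_j\le w$.
So $Q\subseteq N_w$ and $Q\cap U=\emptyset$.
The agents who like their houses form a matching of $G$ with these houses, so $|U|\ge\operatorname{df}(N_w)$.

Let $j\in Q\cup U$, and let $i$ like $A_j$.
If $j\in Q$, then~\eqref{eq:adm} gives $u_i\ge u_j\ge1/w$.
If $j\in U$, it gives $u_i\ge u_j+1/w_j\ge1/w$.
In both cases $i\in Q$.
So the $|Q|+|U|$ houses allocated to $Q\cup U$ are liked only by agents of $Q$.
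They lie in $H_w$, and every matching of $G$ misses at least $|U|$ of them.
Hence $\operatorname{df}(H_w)\ge|U|\ge\operatorname{df}(N_w)$.
\end{proof}

For the converse we need one matching that attains all these deficiencies at once.

\begin{lemma}\label{lem:simultaneous}
In $O(n^2m)$ time we can find a maximum matching $M$ of $G$ that, for every occurring weight $w$, misses exactly $\operatorname{df}(N_w)$ agents of $N_w$ and exactly $\operatorname{df}(H_w)$ houses of $H_w$.
\end{lemma}
\begin{proof}
The subsets of $N$ that can be covered by a matching are the independent sets of a matroid, and the sets $N_w$ form a chain.
Extending a basis along the chain gives a coverable set $I\subseteq N$ with $|N_w\setminus I|=\operatorname{df}(N_w)$ for all $w$.
In the same way we get a coverable set $J\subseteq H$ with $|H_w\setminus J|=\operatorname{df}(H_w)$ for all $w$.
The Mendelsohn--Dulmage theorem~\cite{MD58} states that if $I\subseteq N$ and $J\subseteq H$ can each be covered by a matching, then one matching covers both.
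So some matching attains all $2K$ deficiencies.

Give each edge $(i,h)$ the profit $|\{w:i\in N_w\}|+|\{w:h\in H_w\}|$.
The profit of a matching is the sum, over the $2K$ sets, of the number of covered vertices in the set.
Since one matching maximizes all the terms, every matching of maximum profit does.
We compute one by the Hungarian method.
It has maximum cardinality because $N_w=N$ for the largest weight.
\end{proof}

\begin{lemma}\label{lem:sufficient}
If~\eqref{eq:criterion} holds, then $M$ can be extended to a WEFable allocation in $O(nm)$ time.
\end{lemma}
\begin{proof}
Process the agents missed by $M$ in non-decreasing order of weight, and give each such agent $j$ an unused house of $H_{w_j}$.
This is possible by~\eqref{eq:criterion}: the matching misses $\operatorname{df}(H_{w_j})$ houses of $H_{w_j}$, and fewer than $\operatorname{df}(N_{w_j})$ agents were processed before $j$.
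We construct a vector that supports the resulting allocation.

Draw an arc from each house to every agent who likes it, and from each agent covered by $M$ to her partner in $M$.
Let $Q_w$ be the set of agents reachable from the houses of $H_w$ missed by $M$.
Every agent of $Q_w$ is covered by $M$, because $M$ is maximum.
Every reachable house lies in $H_w$, because otherwise exchanging edges along a path to it would cover one more house of $H_w$.
Each agent of $Q_w$ likes a reachable house, so $Q_w\subseteq N_w$. Define
\[
u_i=\max\bigl(\{0\}\cup\{1/w:i\in Q_w\}\bigr).
\]
Then $0\le u_i\le1/w_i$ for all $i$, and $u_i=0$ if $M$ misses $i$.

Let $(j,h)\in M$.
If $i$ likes $h$, then $j\in Q_w$ implies $i\in Q_w$, so $u_j-u_i\le0$.
If $i$ does not like $h$, then $w_j(u_j-u_i)\le1=v_j(h)-v_i(h)$.
Thus $(j,h)$ is admissible.

Now let $j$ be missed by $M$, and let $h\in H_{w_j}$ be her house, which is also missed by $M$.
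Every agent $i$ who likes $h$ is in $Q_{w_j}$, so $u_i\ge1/w_j$.
Hence $w_ju_i\ge v_i(h)$ for all $i\in N$.
Since $u_j=0$, this implies~\eqref{eq:adm}.
The claim follows from Lemma~\ref{lem:support}.
\end{proof}

The allocation extends a maximum matching, so it also maximizes the number of agents who like their houses.
The three lemmas give the following theorem.

\begin{theorem}\label{thm:bivalued}
Suppose that all utilities lie in a common set of two values.
Then a WEFable allocation exists if and only if~\eqref{eq:criterion} holds.
In $O(n^2m)$ time we can test this condition and, if it holds, find a WEFable allocation that maximizes $\sum_iv_i(A_i)$ among all allocations.
\end{theorem}

\begin{corollary}[Dichotomy]\label{cor:dichotomy}
Fix a non-empty set $\mathcal W$ of positive rationals and a non-empty set $\mathcal V$ of non-negative rationals.
On instances with weights in $\mathcal W$ and utilities in $\mathcal V$, the existence of a WEFable allocation can be decided in polynomial time if $|\mathcal W|=1$ or $|\mathcal V|\le2$.
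In all other cases the problem is NP-complete.
\end{corollary}
\begin{proof}
With equal weights, any allocation of maximum total utility is envy-freeable~\cite{HS19}.
The other cases follow from Theorems~\ref{thm:bivalued} and~\ref{thm:hard}.
\end{proof}

\subsection{A Constant Number of Utility Functions}

Suppose that each agent has one of the utility functions $v^1,\dots,v^\tau$, and call its index her \emph{type}.
Unlike in the two-type case of~\cite{DCWXZ24}, agents of one type may have different weights.
By Lemma~\ref{lem:support}, in a WEF outcome all agents of type $s$ nevertheless share one level $x_s$.
We show that few vectors $x$ need to be tried.

\begin{theorem}\label{thm:types}
Suppose that there are $\tau$ distinct utility functions and $K$ distinct weights.
In $O((\tau+1)^{\tau-1}(Km)^\tau\,n^2m)$ time we can decide whether a WEFable allocation exists and, if so, find a WEF outcome of minimum total subsidy.
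\end{theorem}
\begin{proof}
Put $x_0=0$ and $v^0\equiv0$.
Fix a WEFable allocation $\mathbf A$.
By Lemma~\ref{lem:support}, its WEF outcomes correspond to the vectors $x\in\mathbb R^\tau$ such that, for every type $s$ and every agent $j$ of type $s$,
\[
x_s-x_t\le\frac{v^s(A_j)-v^t(A_j)}{w_j}\quad(1\le t\le\tau),
\qquad
x_s-x_0\ge\frac{v^s(A_j)-v^0(A_j)}{w_j}.
\]
The last inequality says that the subsidy $p_j=w_jx_s-v^s(A_j)$ is non-negative.
This polyhedron is non-empty and lies in the non-negative orthant.
The total subsidy is an affine function that is non-negative on it, so it is minimized at a vertex.

At a vertex, $\tau$ linearly independent constraints are tight.
View a constraint on $x_s-x_t$ as an edge $\{s,t\}$.
By independence these $\tau$ edges contain no cycle, so they form a spanning tree on $\{0,1,\dots,\tau\}$.
On each tree edge we have $x_s-x_t=(v^s(h)-v^t(h))/w$ for some house $h$ and some occurring weight $w$.
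The tree and these pairs $(h,w)$ determine $x$.
By Cayley's formula, $x$ therefore belongs to a list of at most $(\tau+1)^{\tau-1}(Km)^\tau$ candidates, and this list does not depend on $\mathbf A$.

For each candidate, set $u_j=x_s$ for every agent $j$ of type $s$.
Form the bipartite graph of admissible pairs $(j,h)$ with $w_ju_j\ge v_j(h)$, and give such a pair the cost $w_ju_j-v_j(h)$.
The matchings that cover $N$ are exactly the WEF outcomes with levels $u$, and their cost is the total subsidy.
We build the graph and find a cheapest such matching, if there is one, in $O(n^2m)$ time.
We return the cheapest outcome over all candidates.
If no candidate gives an outcome, then no WEFable allocation exists.
\end{proof}

\section{Conclusion and Open Problems}\label{sec:conclusion}

We reduced the time needed to find a weighted envy-free house allocation from $O(n^3m^2)$ to $O(nm(K+\sqrt{n\log n}+\log m))$.
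We also showed that the existence problem with subsidies is NP-complete once two weights and three utility values are permitted, and that it is polynomial with two values or with a constant number of utility functions.

We do not claim that our running time is optimal.
A single maximum bipartite matching can be computed in almost-linear time~\cite{CKLPPS22}, and it would be interesting to know whether the same is true of WEF allocations when the number of weights is unbounded.
With subsidies, we do not know whether existence is fixed-parameter tractable in the number of utility functions.
Another case left open here is that in which each agent uses only two values, but the two values depend on the agent.

\end{document}
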